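# Lower Bounds at Every Accuracy for Predictor Corrector Methods in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Saigal gave a predictor corrector method for semidefinite programs of order $n$ in which both steps use one linear system and the step length is found by halving. They showed that it reduces the complementarity measure from $t_0$ to $\epsilon$ in $O(\sqrt n\log n\log(t_0/\epsilon))$ steps. In this paper we ask how far this can be improved. We remove the factor $\log n$. We show that the remaining bound is attained, for all small $\epsilon$, on the Max-Cut relaxation of one unweighted graph for each large even $n$.

We then consider curved steps that stay in a two sided neighborhood of the central path and lie in affine spaces of dimension $p$. For fixed $p$ and arbitrarily large $n$, we give one problem on which $\Omega(n^{1/(p+1)}\log(t_0/\epsilon))$ such steps are needed for all small $\epsilon$. This exponent is exact. Started near the central path of any strictly feasible problem, a method that solves one system for $p$ right hand sides and then recenters takes $O(n^{1/(p+1)}\log n\log(t_0/\epsilon))+K(n,p)$ iterations. The constant $K(n,p)$ is independent of the data, but we have no explicit bound on it.

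**Key words:** Semidefinite programming, Interior point methods, Path following, Predictor corrector method, Lower bounds, Max-Cut.

**Abbreviated title:** Lower bounds for predictor corrector methods

## 1 Introduction

We study the semidefinite program

$$\text{minimize } C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0, \tag{1}$$

together with its dual

$$\text{maximize } b^Ty\quad\text{subject to}\quad \sum_{i=1}^m A_iy_i+S=C,\quad S\succeq0. \tag{2}$$

The matrices are real, symmetric and of order $n\ge2$, and $A\bullet B=\operatorname{tr}(A^TB)$. We assume that the $A_i$ are linearly independent and that both problems have positive definite feasible solutions.

A *point* is a feasible pair $(X,S)$ with $X,S\succ0$, and its *measure* is $t=X\bullet S/n$. For each $t>0$ exactly one point satisfies $X(t)S(t)=tI$ [8]. These points form an analytic curve, the central path. We use the neighborhoods

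$$N(\beta)=\{(X,S):\|S^{1/2}XS^{1/2}-tI\|_F\le\beta t\},$$

$$N_\infty(\gamma)=\{(X,S):\gamma tI\preceq S^{1/2}XS^{1/2}\preceq\gamma^{-1}tI\},$$

where $0<\beta,\gamma<1$. Note that $N(\beta)\subset N_\infty(1-\beta)$.

Lin and Saigal [10] analyzed predictor corrector methods based on the direction of Helmberg, Rendl, Vanderbei and Wolkowicz [7], Kojima, Shindoh and Hara [8] and Monteiro [14]. With a fixed step length their methods take $O(\sqrt n\log(t_0/\epsilon))$ iterations. Their implementable method reuses the matrix of the predictor in the corrector, and halves a long trial step until the corrected point is acceptable. Its bound [10, Theorem 19] has an extra factor $\log n$.

Most lower bounds for such methods concern linear programming. Todd and Ye [22] obtained $\Omega(n^{1/3})$ iterations for long step methods. Deza, Nematollahi and Terlaky [4] came within logarithmic factors of $\sqrt n$ by repeating constraints. Mut and Terlaky [17] obtained $n^{1/2-\delta}$ iterations, for any $\delta>0$, for a variant of the method of Mizuno, Todd and Ye [12]. Allamigeon, Benchimol, Gaubert and Joswig [1] obtained exponentially many iterations with very large data. In all these examples the problem is chosen together with the range of $t$. This is unavoidable, since the method of [12] converges quadratically on every fixed linear program [25].

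Nesterov and Todd [18] proved a bound of order $\sqrt n\log(t_0/\epsilon)$ on every problem, but only for steps of bounded length in the local norm. Monteiro and Wright [16] showed, for linear complementarity problems, that first order methods do not converge superlinearly when strict complementarity fails. Such failures also occur in Max-Cut relaxations [3]. We know of no earlier example on which an adaptive predictor corrector method attains both factors of $\sqrt n\log(t_0/\epsilon)$ for all small $\epsilon$.

Several right hand sides for one matrix give a curved predictor. This idea is used by Monteiro, Adler and Resende [15], by Mehrotra [11], and recently for semidefinite programs by Yamashita and Yang [24]. After a change of parameter, curved predictors can restore superlinear convergence; see Stoer, Wechs and Mizuno [20] and Mohammad-Nezhad, Sampourmahani and Terlaky [13]. Our question is what a *fixed* number $p$ of directions can achieve, with any parameter.

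We obtain three results.

1. The implementable method of [10] takes $O(\sqrt n\log(t_0/\epsilon))$ steps in total when $\epsilon\le t_0/2$. This order is attained on the Max-Cut relaxation of a complete split graph, for large even $n$ and any start in the neighborhood with $t_0\le n/20$ (Theorems 8 and 9).

2. Suppose each step is a curve in $N_\infty(\gamma)$ that lies in an affine space of dimension $p$. For fixed $p$ and $\gamma$ and arbitrarily large $n$, one problem with data in $\{0,\pm1\}$ requires $\Omega(n^{1/(p+1)}\log(t_0/\epsilon))$ such steps for all small $\epsilon$ (Theorem 12).

3. Taylor predictors of order $p$, with recentering, need $O(n^{1/(p+1)}\log n\log(t_0/\epsilon))+K(n,p)$ iterations on every problem, from any start in $N(1/4)$ (Theorem 18).

At a central point, the predictor and corrector of [10] together give exactly the Taylor predictor of order two. So the exponent of $n$ in the coefficient of $\log(1/\epsilon)$ is $1/2$ for their method, and the best exponent obtainable from two directions within these neighborhoods is $1/3$. Since $K(n,p)$ is not explicit, the third result concerns the limit of high accuracy.

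Section 2 states the methods and section 3 collects some lemmas. Sections 4, 5 and 6 prove the three results in turn, and section 7 discusses their limits.

## 2 The Methods

Write $\operatorname{sym}M=(M+M^T)/2$. Let $L$ be the space of symmetric matrices orthogonal to all $A_i$, so that $L^\perp$ is their span. At a point $(X,S)$, and for a square matrix $R$, the system

$$A_i\bullet\Delta X=0\ \ (i=1,\dots,m),\qquad \sum_iA_i\Delta y_i+\Delta S=0,\qquad \Delta XS+X\Delta S=R$$

has a unique solution. We call $(U,V)=(\operatorname{sym}\Delta X,\Delta S)$ the *direction for $R$*. It satisfies $U\in L$, $V\in L^\perp$ and

$$U+\operatorname{sym}(XVS^{-1})=\operatorname{sym}(RS^{-1}),\qquad U\bullet S+X\bullet V=\operatorname{tr}R. \tag{3}$$

The implementable method of [10], which we call the **halving method**, is the following.

**Step 0** Take a point $(X,S)\in N(0.1)$.

**Step 1 Predictor Step:** Find the direction $(U,V)$ for $-XS$. Let

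$$\alpha_0=\max\{\alpha\le1:X+\alpha U\succeq0,\ S+\alpha V\succeq0\}. \tag{4}$$

If $\alpha_0=1$, stop with an optimal pair. Otherwise put $\alpha=0.99\alpha_0$.

**Step 2 Corrector Step:** Put $\bar X=X+\alpha U$ and $\bar S=S+\alpha V$. Find the direction $(\bar U,\bar V)$, still at $(X,S)$, for $(1-\alpha)tI-\bar X\bar S$.

**Step 3** If $(\bar X+\bar U,\bar S+\bar V)\in N(0.1)$, make it the current point and go to Step 1. Otherwise halve $\alpha$ and go to Step 2.

The update in Step 3 is equation (14) of [10]. The bars are missing in their Step 5′.

For an integer $p\ge1$, the **method of order $p$** is the following.

**Step 0′** Take a point $(X,S)\in N(1/4)$, and put $\eta=(100n)^{-(p+2)}$.

**Step 1′ Corrector Step:** While $(X,S)\notin N(\eta)$, add to it the direction for $tI-XS$.

**Step 2′ Predictor Step:** For $j=1,\dots,p$, find the direction $(U_j,V_j)$ at $(X,S)$ for

$$R_1=-XS,\qquad R_j=-\sum_{i=1}^{j-1}U_iV_{j-i}\quad(j\ge2). \tag{5}$$

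Put $\hat X(\alpha)=X+\sum_j\alpha^jU_j$ and $\hat S(\alpha)=S+\sum_j\alpha^jV_j$.

**Step 3′** Take the largest $\alpha\le1/2$ for which this curve lies in $N(1/4)$ on $[0,\alpha]$. Move to $(\hat X(\alpha),\hat S(\alpha))$ and go to Step 1′.

By (3) and the orthogonality of $L$ and $L^\perp$, a step of length $\alpha$ in either method multiplies the measure by $1-\alpha$. Step 1′ leaves the measure unchanged. Step 3′ only requires following the scalar inequality

$$\operatorname{tr}\big[(\hat X\hat S-(1-\alpha)tI)^2\big]\le(1-\alpha)^2t^2/16,$$

of degree $4p$ in $\alpha$, since positive definiteness persists while it holds. If $XS=tI$, the right hand side in Step 2 is $\alpha^2R_2$. The trial points of the halving method then lie on the curve of order two.

A **$p$-step** is a continuous curve of points whose dual variable $y$ stays in an affine space of dimension at most $p$. Examples are polynomial curves of degree $p$ in any parameter, and combinations of $p$ fixed directions with arbitrary continuous coefficients.

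## 3 Basic Results

For nonsingular $P$ and $\tau>0$, the scaling

$$X\mapsto P^{-1}XP^{-T},\qquad S\mapsto P^TSP/\tau$$

takes (1), (2) to a problem of the same form and divides the measure by $\tau$. It preserves the neighborhoods and both methods, with $R$ replaced by $P^{-1}RP/\tau$.

The first lemma is a case of one of Monteiro [14].

**Lemma 1** *If $X,S\succ0$ and $\tau$ is real, then $\|S^{1/2}XS^{1/2}-\tau I\|_F\le\|\operatorname{sym}(XS)-\tau I\|_F$.*

**Proof:** Put $M=XS-\tau I$. By similarity, the square of the left side is $\operatorname{tr}M^2=\|\operatorname{sym}M\|_F^2-\|M-\operatorname{sym}M\|_F^2$. ■

**Lemma 2** *Let $(X,S)\in N(\beta)$ be scaled so that $S=I$ and $t=1$. The direction for $R$ satisfies*

$$(\|U\|_F^2+\|V\|_F^2)^{1/2}\le\|\operatorname{sym}R\|_F/(1-\beta).$$

*If $\beta\le1/4$ and $R=I-X$, the segment from $(X,S)$ to $(X+U,S+V)$ lies in $N(\beta)$ and ends in $N(\beta^2)$.*

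**Proof:** Put $E=X-I$. By (3), $U+V=\operatorname{sym}R-\operatorname{sym}(EV)$. Since $U\bullet V=0$ and $\|E\|_F\le\beta$, the first claim follows.

In the second case $\|U\|_F,\|V\|_F\le1/3$, so the segment is positive definite. Also $\|UV\|_F\le\frac12\beta^2/(1-\beta)^2\le\beta^2$. Now apply Lemma 1 to

$$\operatorname{sym}((X+aU)(I+aV))-I=(1-a)E+a^2\operatorname{sym}(UV),\qquad 0\le a\le1.\quad■$$

**Lemma 3** *Let $(X,S)\in N(\beta)$ have measure $t$, with $\beta\le1/2$. Scale so that $X(t)=S(t)=I$. Then the eigenvalues of $X$ and $S$ lie in $[0.4,2]$, and $\|X-I\|_F,\|S-I\|_F\le2\beta$.*

**Proof:** We have $X\bullet S=n$ and $(X-I)\bullet(S-I)=0$, so $\operatorname{tr}X+\operatorname{tr}S=2n$. Put $\omega(x)=x-1-\log x\ge0$. Since $\omega(x)\le(x-1)^2$ for $x\ge1/2$,

$$\sum_i\omega(\lambda_i(X))+\sum_i\omega(\lambda_i(S))=-\log\det(XS)=\sum_i\omega(\lambda_i(XS))\le\beta^2 .$$

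Both $\omega(0.4)$ and $\omega(2)$ exceed $1/4$, and $\omega(x)\ge(x-1)^2/4$ on $(0,2]$. The claims follow. ■

For any subspace $L$ of symmetric matrices, the *normalized problem* has feasible pairs $X\in I+L$, $S\in I+L^\perp$. We denote its central path by $(X_L(\lambda),S_L(\lambda))$.

Scaling any problem with $PP^T=X(t)$ and $\tau=t$ gives the normalized problem of $L_t=P^{-1}LP^{-T}$. Its path is

$$X_{L_t}(\lambda)=P^{-1}X(\lambda t)P^{-T}.$$

We identify subspaces with their orthogonal projectors. They then form a compact semialgebraic set.

**Lemma 4** *The path $(X_L(\lambda),S_L(\lambda))$ is continuous in $(L,\lambda)$, and*

$$\operatorname{tr}X_L(\lambda)+\operatorname{tr}S_L(\lambda)=n(1+\lambda). \tag{6}$$

*The Taylor coefficients of $\alpha\mapsto(X_L(1-\alpha),S_L(1-\alpha))$ are the directions given by (5) at $(I,I)$. They are continuous in $L$.*

**Proof:** Equation (6) is the expansion of $(X_L-I)\bullet(S_L-I)=0$. It shows that the path is locally bounded, and continuity then follows from the uniqueness of central points. Comparing powers of $\alpha$ in $X_L(1-\alpha)S_L(1-\alpha)=(1-\alpha)I$ gives $U_j+V_j=R_j$. Thus $U_j$ and $V_j$ are the projections of $R_j$ on $L$ and $L^\perp$. ■

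## 4 Analysis of the Halving Method

The halving starts from $\alpha_0$, and $\alpha_0$ itself bounds the second order error. Many halvings can therefore occur only in an iteration that ends with a long step. With $\alpha_0$ as in (4), put

$$q=\alpha_0\sqrt n,\qquad \alpha_1=\frac{\min\{q,\sqrt q\}}{10\sqrt n}.$$

Then $\alpha_1\le\alpha_0/10$ and $\alpha_1^2\sqrt n/\alpha_0\le1/100$.

### 4.1 Analysis of Predictor Step

**Lemma 5** *Let $(X,S)\in N(\beta)$, with $\beta\le0.4$, be scaled so that $S=I$ and $t=1$. The direction for $-XS$ satisfies*

$$\|V\|_2\le\frac1{\alpha_0},\qquad\|U\|_2\le\frac{1+\beta}{\alpha_0},\qquad\|UV\|_F\le\frac{(1+\beta)^2}{1-\beta}\frac{\sqrt n}{\alpha_0}.$$

*For $0\le\alpha\le\alpha_1$ we have $\bar X\succeq0.9X$, $\bar S\succeq0.9S$ and $(\bar X,\bar S)\in N(1/2)$. If $\beta=0.1$, then $q\ge0.73$.*

**Proof:** By (3), $U=-\operatorname{sym}(X(I+V))$. Let $Vv=\nu v$ with $v\neq0$. The condition $I+\alpha_0V\succeq0$ gives $\nu\ge-1/\alpha_0$. Since $v^TUv=-(1+\nu)v^TXv$, the condition $X+\alpha_0U\succeq0$ gives $1+\nu\le1/\alpha_0$. Hence $\|V\|_2$ and $\|I+V\|_2$ are at most $1/\alpha_0$, which proves the first two bounds.

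Lemma 2 gives

$$\|U\|_F,\|V\|_F\le\frac{1+\beta}{1-\beta}\sqrt n .$$

The third bound follows from $\|UV\|_F\le\|U\|_2\|V\|_F$. For $\beta=0.1$ we have $X\succeq0.9I$, so the same estimate gives $q\ge0.81/1.1>0.73$.

For $\alpha\le\alpha_0/10$, convexity gives $\bar X\succeq0.9X$ and $\bar S\succeq0.9S$. Finally,

$$\operatorname{sym}(\bar X\bar S)-(1-\alpha)I=(1-\alpha)(X-I)+\alpha^2\operatorname{sym}(UV). \tag{7}$$

For $\alpha\le\alpha_1$ this has norm at most $0.4(1-\alpha)+0.033\le(1-\alpha)/2$, and Lemma 1 applies. ■

### 4.2 Analysis of Corrector Step

**Lemma 6** *Step 3 accepts every $\alpha\le\alpha_1$.*

**Proof:** Scale as in Lemma 5, with $\beta=0.1$. By (7), the symmetric part of the right hand side in Step 2 has norm at most $0.1+0.0135$. Lemma 2 gives

$$(\|\bar U\|_F^2+\|\bar V\|_F^2)^{1/2}\le0.127 .$$

Since $\bar X\succeq0.81I$ and $\bar S\succeq0.9I$, the corrected pair is positive definite. By (3),

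$$\operatorname{sym}((\bar X+\bar U)(\bar S+\bar V))-(1-\alpha)I=\operatorname{sym}(\alpha U\bar V+\alpha\bar UV+\bar U\bar V).$$

By Lemma 5 the right side has norm at most $(0.11+0.1)(0.127)+\frac12(0.127)^2<0.04$. This is less than $0.1(1-\alpha)$, and Lemma 1 completes the proof. ■

### 4.3 A Max-Cut Example

Let $n=2k$ with $k\ge2$. The *complete split graph* has a clique of $k$ vertices, an independent set of $k$ vertices, and all edges between the two sets. Its Max-Cut relaxation is (1), with $C$ the adjacency matrix and the constraints $X_{ii}=1$.

**Proposition 7** *For this problem, let $t'<t\le k/10$ and $\Lambda\ge1$. If $S(t)\preceq\Lambda S(t')$, then $\log(t/t')\le10\sqrt{\Lambda/k}$.*

**Proof:** The central path is invariant under the automorphisms of the graph. With $J$ the all ones matrix of order $k$, we can therefore write

$$S(t)=\begin{pmatrix}J+ksI&J\\J&krI\end{pmatrix}.$$

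This matrix has eigenvalues $ks$ and $kr$, each of multiplicity $k-1$. On the span of the two normalized indicator vectors it acts as

$$k\begin{pmatrix}1+s&1\\1&r\end{pmatrix}. \tag{8}$$

Thus $s$, $r$ and $D=(1+s)r-1$ are positive. Put $T=t/k\le0.1$, $\kappa=1-1/k$ and $\mu=T/(kD)$. The diagonal of $tS(t)^{-1}$ consists of ones, which means that

$$\kappa T/s+\mu r=1,\qquad\kappa T/r+\mu(1+s)=1.$$

Multiply these equations by $1+s$ and by $r$, respectively, and use $\mu r(1+s)=\mu+T/k$. We obtain

$$\mu=r-T,\qquad\kappa T=s(1+s-r).$$

Since $r(r-T)=\mu r<1$, we have $r<1+T$. Hence $s^2<T+sT$, and so $s<0.4$. Then $\mu>1/1.4-0.1>1/2$, which gives $D\le2T/k$.

Substituting $r=(1+D)/(1+s)$ yields

$$g(s):=\frac{s^2(2+s)}{1+s}=\kappa T+\frac{sD}{1+s}.$$

Since also $g(s)\le2s^2$, we conclude that

$$\kappa T\le g(s)\le T,\qquad D\le8s^2/k. \tag{9}$$

Let primes denote the quantities at $t'$. At the vector $(1,-1-s')$, the quadratic form of (8), divided by $k$, equals

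$$\frac{(s-s')^2+D(1+s')^2}{1+s}.$$

The corresponding value at $t'$ is $D'(1+s')$. The hypothesis and (9) therefore give

$$(s-s')^2\le\Lambda(1.4)^2D'\le16\Lambda s'^2/k .$$

The function $g$ increases and $g(s)/s^2$ decreases. By (9),

$$\log\frac t{t'}\le\log\frac{g(s)}{g(s')}+\frac2k\le2\Big|\frac s{s'}-1\Big|+\frac2k\le10\sqrt{\Lambda/k}.\quad■$$

### 4.4 The Main Results

**Theorem 8** *On every problem, and for $0<\epsilon<t_0$, the halving method reduces the measure from $t_0$ to at most $\epsilon$ in $O(\sqrt n\,(1+\log(t_0/\epsilon)))$ predictor and corrector steps in total.*

**Proof:** Consider an iteration that accepts $\alpha$ after $l$ halvings. By Lemma 6, $\alpha>\alpha_1/2$. Since $q\ge0.73$, this gives $\alpha\sqrt n\ge\sqrt q/24$. Hence

$$2^l\le\frac{\alpha_0}{\alpha}=\frac q{\alpha\sqrt n}\le576\,\alpha\sqrt n .$$

The iteration makes $l+2\le2^{l+1}\le1152\,\alpha\sqrt n$ steps. An iteration that stops in Step 1 satisfies the same bound with $\alpha=1$. The step lengths of all iterations but the last sum to at most $\log(t_0/\epsilon)$, and the last is at most one. ■

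**Theorem 9** *Consider the Max-Cut relaxation of the complete split graph on $n$ vertices.*

1. *Let $(X,S)$ and $(X',S')$ lie in $N(1/2)$, with measures $t'<t\le n/20$. If $S'\succeq\delta S$ with $0<\delta\le1$, then $\log(t/t')\le32/\sqrt{\delta n}$.*
2. *At every point of $N(0.4)$ with $t\le n/20$ we have $\alpha_0\le c_0/\sqrt n$, where $c_0$ is an absolute constant.*
3. *Let $n\ge4c_0^2$ and $0<\epsilon<t_0\le n/20$. From any starting point in $N(0.1)$ of measure $t_0$, the halving method needs at least $\sqrt n\log(t_0/\epsilon)/(2c_0)$ iterations to reach measure $\epsilon$.*

**Proof:** By Lemma 3,

$$S(t)\preceq2.5S\preceq(2.5/\delta)S'\preceq(5/\delta)S(t').$$

Proposition 7 with $\Lambda=5/\delta$ gives part 1.

By Lemma 5, part 1 applies with $\delta=0.9$ to the predictor step of length $\alpha_1$. Thus $\alpha_1\le34/\sqrt n$, and so $q\le340^2$. This is part 2.

In part 3, every step has length $\alpha\le\alpha_0\le1/2$. It therefore decreases $\log t$ by at most $2c_0/\sqrt n$. ■

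The proof of part 3 applies to any choice of $\alpha\le\alpha_0$, and to any corrector that preserves the measure and returns to $N(0.4)$. So no other step rule improves the order of the bounds in [10, Theorems 12 and 17].

Part 1 does not depend on the direction used. It covers every method with iterates in $N(1/2)$ whose dual step goes at most a fixed fraction $1-\delta$ of the way to the boundary. Applied to midpoints with $\delta=1/2$, it also covers every method that moves along segments contained in $N(1/2)$.

## 5 A Lower Bound for Curved Steps

Fix integers $p\ge1$ and $w\ge2$, and put $d=p+1$ and $n=p(w+2)$. With the convention $y_0=1$, consider the dual problem

$$\text{maximize }-y_d\quad\text{subject to}\quad S=\bigoplus_{j=1}^p\left[\begin{pmatrix}y_{j-1}&y_j\\y_j&y_{j+1}\end{pmatrix}\oplus y_jI_w\right]\succeq0. \tag{10}$$

All its data lie in $\{0,\pm1\}$. The repetition of constraints is borrowed from [4], and chains of this kind are familiar from the study of error bounds [21].

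Let $X^j$ and $Z^j$ be the diagonal blocks of $X$ that correspond to the two blocks with index $j$. Setting $X^0=X^d=0$, the primal constraints are

$$X^{j-1}_{22}+2X^j_{12}+X^{j+1}_{11}+\operatorname{tr}Z^j=0\quad(1\le j\le p),\qquad X^p_{22}=1. \tag{11}$$

The choice $y_j=2^{j^2}$ is strictly feasible in (10). For the primal problem, put $a_j=(w+2)j(d-j)/2$ and take the block diagonal matrix with

$$X^j=\frac1{a_p}\begin{pmatrix}a_j&1-a_j\\1-a_j&a_j\end{pmatrix},\qquad Z^j=\frac1{a_p}I_w.$$

It is positive definite and satisfies (11).

We first show that the whole neighborhood lies close to the moment curve.

**Lemma 10** *Let $(X,S)\in N_\infty(\gamma)$, and put $x=y_d^{1/d}$ and $\sigma=d^3/(2\gamma^2n)$. Then*

$$|y_j-x^j|\le\sigma x^j\quad(0\le j\le d),\qquad\frac{\gamma^3}{4p}\,nt\le y_d\le nt .$$

**Proof:** We have $\gamma tS^{-1}\preceq X\preceq\gamma^{-1}tS^{-1}$, and these inequalities pass to the diagonal blocks. Put

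$$D_j=y_{j-1}y_{j+1}-y_j^2>0,\qquad\delta_j=\log(y_{j-1}y_{j+1}/y_j^2)>0.$$

By (11),

$$\frac{\gamma tw}{y_j}\le\operatorname{tr}Z^j\le2|X^j_{12}|\le2\sqrt{X^j_{11}X^j_{22}}\le\frac{2t\sqrt{y_{j-1}y_{j+1}}}{\gamma D_j}.$$

Hence

$$\frac{\gamma^2w}2\le\frac{y_j\sqrt{y_{j-1}y_{j+1}}}{D_j}=\frac1{2\sinh(\delta_j/2)}\le\frac1{\delta_j}. \tag{12}$$

The sequence $e_j=j\log x-\log y_j$ vanishes at $j=0$ and $j=d$, and its second differences are $-\delta_j$. Comparison with the sequence $j(d-j)/(\gamma^2w)$ gives

$$0\le e_j\le\frac{d^2}{4\gamma^2w}\le\sigma,$$

because $w\ge n/(2p)$. This proves the first claim.

Next, $1=X^p_{22}\ge\gamma ty_{p-1}/D_p$. By (12),

$$y_d\ge\gamma t\,\frac{y_{p-1}y_{p+1}}{D_p}\ge\frac{\gamma^3wt}2\ge\frac{\gamma^3nt}{4p}.$$

Finally, (11) gives $nt=X\bullet S=y_d+X^1_{11}\ge y_d$. ■

**Lemma 11** *Suppose $\gamma^2n\ge66^d$. Along a $p$-step contained in $N_\infty(\gamma)$, the quantity $\log y_d$ decreases by at most $46d\,(\gamma^2n)^{-1/d}$.*

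**Proof:** The step lies in a hyperplane of $\mathbb R^d$. So $\sum_{j=0}^dc_jy_j=0$ along it, for some $c\ne0$. Suppose that $x$ moves from $x_0$ to $(1-l)x_0$, where $0<l<1$.

Put $f(\xi)=\sum_jc_jx_0^j\xi^j$, and let $\|f\|_1$ be the sum of the absolute values of its coefficients. By continuity $x$ takes every value between its endpoints. Lemma 10 then gives

$$|f(\xi)|\le\sigma\|f\|_1\qquad(1-l\le\xi\le1).$$

Interpolate $f$ at the nodes $1-il/d$, for $i=0,\dots,d$. The numerator of each Lagrange polynomial has coefficient norm at most $2^d$. Thus

$$\|f\|_1\le\sigma\|f\|_1\sum_{i=0}^d\frac{2^d}{(l/d)^d\,i!\,(d-i)!}\le\sigma\|f\|_1\Big(\frac{4e}l\Big)^d .$$

Since $d^{3/d}\le3$, it follows that

$$l\le4e\sigma^{1/d}\le33(\gamma^2n)^{-1/d}\le1/2 .$$

The decrease in $\log y_d$ is $-d\log(1-l)\le1.39\,dl$. ■

**Theorem 12** *Suppose $\gamma^2n\ge66^{p+1}$, and let $0<\epsilon<t_0$. On problem (10), every chain of $p$-steps in $N_\infty(\gamma)$ from a point of measure $t_0$ to a point of measure at most $\epsilon$ has at least*

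$$\frac{(\gamma^2n)^{1/(p+1)}}{46(p+1)}\,\log\frac{\gamma^3t_0}{4p\,\epsilon}$$

*steps.*

**Proof:** By Lemma 10, $y_d$ starts at or above $\gamma^3nt_0/(4p)$ and ends at or below $n\epsilon$. Apply Lemma 11 to each step. ■

The theorem places no restriction on how the directions or their coefficients are computed.

## 6 Analysis of the Method of Order $p$

We show that the exponent $1/(p+1)$ is attained on every problem. As in [2, 6], we use the fact that the central path is semialgebraic. We need two standard facts [5, Chapter 3].

- A bounded semialgebraic function on $(0,1)$ has a limit at $0$.
- In a semialgebraic family of subsets of the real line, the number of connected components is bounded uniformly over the family.

Throughout this section put

$$\ell=4+3\log n,\qquad\alpha_*=\frac{n^{-1/(p+1)}}{120\,\ell}.$$

For $M\succ0$ write $|E|_M=\|M^{-1/2}EM^{-1/2}\|_F$. This equals $\|P^{-1}EP^{-T}\|_F$ for any $P$ with $PP^T=M$.

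Let $T_X(\alpha)$ and $T_S(\alpha)$ be the Taylor polynomials of degree $p$ of $X_L(1-\alpha)$ and $S_L(1-\alpha)$. We call $L$ **good** if, for all $\alpha\in[0,\alpha_*]$ and with $\lambda=1-\alpha$,

$$|T_X(\alpha)-X_L(\lambda)|_{X_L(\lambda)}<\tfrac1{20},\qquad|T_S(\alpha)-S_L(\lambda)|_{S_L(\lambda)}<\tfrac1{20}. \tag{13}$$

By Lemma 4 the good subspaces form an open set. A value $t$ is good for a problem if $L_t$ is good. This does not depend on the factor $P$ of $X(t)$, because (13) is invariant under orthogonal scalings.

### 6.1 The Limiting Path

Seen in its own scaling, the end of every central path is an orbit of a triangular group. We write $\lambda^G=e^{G\log\lambda}$.

**Proposition 13** *For every problem there are a sequence $t_i\to0$, a subspace $L_*$ and a real lower triangular matrix $G$ with $\|G\|_F\le\sqrt n$, such that for suitable factors $L_{t_i}\to L_*$ and*

$$X_{L_*}(\lambda)=\lambda^G\lambda^{G^T}\qquad(\lambda>0).$$

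**Proof:** Let $P(t)$ be the lower triangular Cholesky factor of $X(t)$, and use it to define $L_t$. The matrix $B(t)=tP(t)^{-1}P'(t)$ is lower triangular and semialgebraic in $t$. By Lemma 4,

$$B(t)+B(t)^T=X_{L_t}'(1)$$

is the projection of $I$ on $L_t$. Since $B(t)$ is triangular, $\|B(t)\|_F\le\|B(t)+B(t)^T\|_F\le\sqrt n$. Hence $B(t)$ has a limit $G$ as $t\to0$.

The matrix $Y_t(z)=P(t)^{-1}P(te^z)$ solves $Y_t'(z)=Y_t(z)B(te^z)$ with $Y_t(0)=I$. So $Y_t(z)\to e^{zG}$ for every real $z$, and

$$X_{L_t}(e^z)=Y_t(z)Y_t(z)^T\to e^{zG}e^{zG^T}.$$

Choose $t_i\to0$ along which $L_{t_i}$ converges, and apply the continuity in Lemma 4. ■

The norm of $G$ can be of order $\sqrt n$. This suggests that $e^{zG}$ might grow rapidly once $|z|$ exceeds $1/\sqrt n$. The trace identity (6) prevents this for real $z$, and triangularity lets us extend the bound to complex $z$. The harmonic majorant we use is a classical device of weighted approximation [9].

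**Lemma 14** *The matrix $G$ satisfies $\|e^{zG}\|_F^2\le31n$ for all complex $z$ with $|z|\le1/\ell$.*

**Proof:** For real $x$, equation (6) gives

$$\|e^{xG}\|_F^2=\operatorname{tr}X_{L_*}(e^x)\le n(1+e^x). \tag{14}$$

In particular $e^{2xG_{ii}}\le n(1+e^x)$ for all real $x$, so $0\le G_{ii}\le1/2$.

Split $G$ into its diagonal part and its strictly triangular part, and expand $e^{zG}$ by repeated variation of constants, as in [23]. Terms with $n$ or more strictly triangular factors vanish. Therefore

$$\|e^{zG}\|_2\le e^{|z|/2}\sum_{j<n}\frac{(|z|\sqrt n)^j}{j!}\le e^{|z|/2}(1+|z|\sqrt n)^n. \tag{15}$$

The function $u(z)=\log(\|e^{zG}\|_F/\sqrt{2n})$ is continuous and subharmonic. Put $H=4n^3$. By (14), $u(z)\le|z|$ on the real axis. By (15) and the inequality $\log(1+a)\le\sqrt a$, on the circle $|z|=H$ we have

$$u(z)\le H/2+n^{5/4}\sqrt H\le H .$$

For $z=re^{i\phi}$ in the upper half of the disk of radius $H$, put

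$$h(z)=\operatorname{Re}\Big[iz\log\frac z{ieH}\Big]=r\sin\phi\,\log\frac{eH}r+r\Big(\frac\pi2-\phi\Big)\cos\phi .$$

This function is harmonic in the half disk and continuous on its closure. On the diameter it equals $\pi|z|/2$. On the arc it equals $H(\cos\psi+\psi\sin\psi)\ge H$, where $\psi=\pi/2-\phi$. The maximum principle gives $u\le h$ in the half disk. Thus, for $r\le1/\ell$,

$$u(z)\le r\Big(\log(eH)+\frac\pi2\Big)+r\log\frac1r\le r\ell+\frac1e\le1+\frac1e .$$

The lower half plane follows by conjugation, and $2e^{2+2/e}<31$. ■

**Lemma 15** *The subspace $L_*$ is good. Consequently every problem has arbitrarily small good values of $t$.*

**Proof:** Put $\rho=1/(3\ell)\le1/12$. Fix $\alpha\le\alpha_*$ and let $\lambda_1=1-\alpha$. For complex $\lambda$ with $|\lambda-1|\le\rho$, put $z=\log\lambda-\log\lambda_1$. Then $|z|\le\frac{24}{11}\rho\le1/\ell$.

Scaled at $\lambda_1$, the two components of the path extend to the analytic functions

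$$\Phi(\lambda)=\lambda_1^{-G}X_{L_*}(\lambda)\lambda_1^{-G^T}=e^{zG}e^{zG^T},$$

$$\Psi(\lambda)=\lambda_1^{-1}\lambda_1^{G^T}S_{L_*}(\lambda)\lambda_1^{G}=\frac\lambda{\lambda_1}\,e^{-zG^T}e^{-zG}.$$

By Lemma 14, both have Frobenius norm at most $\frac{13}{11}\cdot31n\le37n$ on this disk.

The two quantities in (13) are the norms of the Taylor remainders of $\Phi$ and $\Psi$, expanded about $1$ and evaluated at $\lambda_1$. Since $\alpha/\rho\le n^{-1/(p+1)}/40$, Cauchy's estimates bound them by

$$37n\sum_{j>p}(\alpha/\rho)^j\le38/40^{p+1}<1/20 .$$

So $L_*$ is good. The good subspaces form an open set, so $L_{t_i}$ is good for all large $i$. ■

Compactness now makes this uniform in the data.

**Proposition 16** *There are $K_1$ and $\theta>0$, depending only on $n$ and $p$, with the following property. For every problem of order $n$, the values of $t$ that are not good form at most $K_1$ intervals, and none of these contains an interval $[\theta t,t]$.*

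**Proof:** For $0<\lambda\le1$, let $O_\lambda$ be the set of $L$ such that $\lambda$ is good for the normalized problem of $L$. These sets are open by Lemma 4. By Lemma 15 they cover the compact set of all subspaces. Take a finite subcover and let $\theta$ be its smallest index. Normalizing an arbitrary problem at $t$ shows that $[\theta t,t]$ contains a good value.

The condition that $\lambda$ is good for the normalized problem of $L$ is a first order statement over the reals. It therefore defines a semialgebraic set of pairs $(L,\lambda)$. The fibers of its complement have at most $K_1$ components, for some $K_1$. Every problem is a scaling of a normalized one, and the result follows. ■

### 6.2 Analysis of Predictor Step

The method predicts from a point near the central path, so we must compare its curve with the Taylor polynomials.

**Lemma 17** *Step 3′ always takes $\alpha\ge1/(400\sqrt n)$. If the current measure $t$ is good, it takes $\alpha\ge\alpha_*$.*

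**Proof:** Normalize the problem at $t$. Lemma 3 gives $\|X-I\|_F,\|S-I\|_F\le2\eta$, so $\|S^{-1}-I\|_2\le3\eta$. For any direction put $W=U+V$, and note that $\|U\|_F,\|V\|_F\le\|W\|_F$. By (3),

$$\|W-\operatorname{sym}R\|_F\le3\eta\|R\|_F+6\eta\|W\|_F .$$

Hence

$$\|W\|_F\le2\|R\|_F,\qquad\|W-\operatorname{sym}R\|_F\le15\eta\|R\|_F. \tag{16}$$

Put $W_j=U_j+V_j$, and let $W_j^c$ be the corresponding matrices at $(I,I)$. Define $a_1=4\sqrt n$ and $a_j=2\sum_{i<j}a_ia_{j-i}$. By (5), (16) and induction, $\|W_j\|_F$, $\|W_j^c\|_F$ and $\|R_j\|_F$ are at most $a_j$. The standard bound on the Catalan numbers gives $a_j\le8^{j-1}a_1^j\le Q^j$, where $Q=32\sqrt n$.

Suppose $\alpha\le1/(400\sqrt n)$. Then $\hat X(\alpha)$ and $\hat S(\alpha)$ are within $2\eta+\sum_{j\ge1}(0.08)^j\le0.09$ of $I$ in the Frobenius norm. So they are positive definite, and

$$\|\hat X\hat S-(1-\alpha)I\|_F\le0.2\le(1-\alpha)/4 .$$

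Lemma 1 gives the first claim.

For the second claim put $e_j=\|W_j-W_j^c\|_F$. Since $\|XS-I\|_F\le5\eta$, (16) gives $e_1\le15\eta Q$. For $j\ge2$, (5) and (16) give

$$e_j\le15\eta Q^j+2\sum_{i<j}e_iQ^{j-i}.$$

By induction $e_j\le5\eta(3Q)^j$. So for $\alpha\le1/2$, both $\|\hat X(\alpha)-T_X(\alpha)\|_F$ and $\|\hat S(\alpha)-T_S(\alpha)\|_F$ are at most $8\eta(48\sqrt n)^p$.

Let $\lambda=1-\alpha$. By (6), the inverses of $X_L(\lambda)$ and $S_L(\lambda)$ are at most $4nI$. In the norms of (13), these two differences are therefore at most $32n\eta(48\sqrt n)^p<1/20$.

Now let $t$ be good and $\alpha\le\alpha_*$, and normalize at $\lambda$. By (13), $\hat X(\alpha)$ and $\hat S(\alpha)$ are then within $1/10$ of $I$, and their measure is one. Thus $\|\hat X\hat S-I\|_F\le0.21$, and the point lies in $N(1/4)$ by Lemma 1. ■

### 6.3 The Main Result

**Theorem 18** *For every $n$ and $p$ there is a constant $K(n,p)$ with the following property. On every problem of order $n$, from any point of $N(1/4)$ of measure $t_0$ and for $0<\epsilon<t_0$, the method of order $p$ reaches measure at most $\epsilon$ within*

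$$\min\Big\{1+400\sqrt n\log\frac{t_0}\epsilon,\ \ 120(4+3\log n)\,n^{1/(p+1)}\log\frac{t_0}\epsilon+K(n,p)\Big\}$$

*iterations. Each iteration consists of one predictor step and at most $\lceil\log_2((p+2)\log_4(100n))\rceil$ corrector steps. All of these are $p$-steps contained in $N(1/4)$.*

**Proof:** By Lemma 2 the corrector segments stay in $N(1/4)$, and $j$ of them reach $N(4^{-2^j})$. This gives the number of corrector steps.

By Lemma 17 every iteration decreases $\log t$ by at least $1/(400\sqrt n)$, which gives the first bound. An iteration that starts at a good value decreases $\log t$ by at least $\alpha_*$. So at most $1+\alpha_*^{-1}\log(t_0/\epsilon)$ iterations start at good values.

Each of the intervals in Proposition 16 contains the starting measures of at most $1+400\sqrt n\log(1/\theta)$ iterations. We may therefore take

$$K(n,p)=1+K_1\big(1+400\sqrt n\log(1/\theta)\big).\quad■$$

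For fixed $p$, Theorems 12 and 18 determine the worst case number of $p$-steps per unit of $\log(1/\epsilon)$, as $\epsilon\to0$. It is $n^{1/(p+1)}$, up to a factor $O(\log n\log\log n)$ when corrector steps are counted. With $p=\lceil\log n\rceil$, the bound of Theorem 18 becomes $O(\log n\log(t_0/\epsilon))$ iterations plus a function of $n$ alone.

## 7 Concluding Remarks

The lower bounds concern methods that stay in two sided neighborhoods of the central path defined in section 1. They do not apply to other barriers, such as that of Song and Zhang [19]. Theorem 12 also requires the whole curve, and not only its endpoints, to lie in the neighborhood. This is why the halving method needed a separate argument.

The upper bound on the eigenvalues in $N_\infty(\gamma)$ cannot be dropped. The set of pairs with $X\succeq\gamma tS^{-1}$ is convex and contains the central points of measures $t$ and $\gamma t$. So on every problem the chord between these points lies in the corresponding one sided neighborhood.

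Two questions remain open. We do not know whether the factor $\log n$ in Theorem 18 is necessary for $p\ge2$. Our proof also gives no estimate of $K(n,p)$, so it does not improve the known worst case bounds when $\log(t_0/\epsilon)$ is only polynomial in $n$.
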